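# Adaptive Variance Reduction beyond the $T^{-1/3}$ Rate by Reusing Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive variance reduction finds stationary points of smooth non-convex functions at the rate $\mathcal O(T^{-1/3})$, which is generally regarded as final. We show that it can be improved by a power of $T$ whenever the gradient noise, viewed as a random function, lies within distance $k^{-\alpha}$ of some $k$-dimensional space of functions for every $k$. This holds, for example, when the loss depends smoothly on finite-dimensional data. Our method knows none of these spaces, no problem parameter and nothing about the data. It only evaluates gradients of i.i.d. samples, some of them repeatedly. In dimension $d$ it converges at the rate $\widetilde{\mathcal O}((d^{2\alpha}/T)^{1/(3-2\alpha)})$ for $\alpha\le 1/2$, and we prove that this exponent is optimal among all guarantees polynomial in $d$. For $\alpha\ge1$ it attains $\widetilde{\mathcal O}(T^{-1/2})$, the rate of noiseless gradient descent, with no dependence on $d$. In contrast, every method that uses each sample in a single round remains at $\Omega(T^{-1/3})$ for all $\alpha$. The same upper bounds hold for stochastic compositional optimization.

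## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is smooth and non-convex and is observed through unbiased stochastic gradients $\nabla f(x;\xi)$. The goal is a point with small expected gradient norm after $T$ gradient evaluations.

Stochastic gradient descent converges at the rate $\mathcal O(T^{-1/4})$ (Ghadimi and Lan, 2013). Under average smoothness, variance reduction gives $\mathcal O(T^{-1/3})$ (Fang et al., 2018). The Ada-STORM method of Jiang et al. (2024) reaches this rate without knowing any problem parameter, and so matches the lower bound of Arjevani et al. (2023).

Jiang et al. (2024) also give a second algorithm, for an average of $n$ functions. It returns to the same samples many times and converges at the faster rate $\mathcal O(n^{1/4}T^{-1/2})$. However, it must be told $n$ and must be able to enumerate the components. Thus these methods adapt to the constants of a problem, while the exponent is fixed by what the user knows about the distribution. Many distributions lie between the two cases. They have infinite support, but their samples resemble each other in ways that nobody has specified. This raises the following question:

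> *Can an algorithm that sees only the gradients of i.i.d. samples discover such structure by itself and beat $T^{-1/3}$? If so, what is the best exponent?*

We answer both parts. We measure structure by an exponent $\alpha$: the noise $\nabla f(\cdot;\xi)-\nabla f$ can be approximated to accuracy $k^{-\alpha}$ by combinations of $k$ fixed, unknown maps. This does not help to estimate one gradient, which still takes order $\epsilon^{-2}$ evaluations for accuracy $\epsilon$. An optimizer, however, estimates many gradients, and we use the earlier ones as control variates for the later ones. Our contributions are as follows.

- One algorithm, given only the initial point and $T$, attains $\widetilde{\mathcal O}((d^{2\alpha}/T)^{1/(3-2\alpha)})$ for every $\alpha\in[0,1/2]$. For $\alpha\ge1$ it attains the dimension-free rate $\widetilde{\mathcal O}(T^{-1/2})$. In that case the whole optimization costs about as much as estimating a single gradient.
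- The exponent $1/(3-2\alpha)$ is optimal among all randomized algorithms, already in dimension $\mathcal O(\log T)$.
- Reusing samples is necessary. Methods that use each sample in one round, such as STORM and Ada-STORM, cannot beat $T^{-1/3}$ for any $\alpha$.
- The upper bounds extend to compositional optimization.

**Table 1.** Rates with i.i.d. samples. Here $\widetilde{\mathcal O}$ and $\widetilde\Omega$ hide a universal power of $\log T$.

| Result | Noise condition | Rate | Adaptive |
|---|---|---|---|
| SPIDER (Fang et al., 2018) | average smoothness | $\mathcal O(T^{-1/3})$ | no |
| Jiang et al. (2024, 2026) | average smoothness | $\mathcal O(T^{-1/3})$ | yes |
| **Theorems 2, 3** | $0\le\alpha\le1/2$ | $\widetilde{\mathcal O}((d^{2\alpha}/T)^{1/(3-2\alpha)})$ | yes |
| **Theorems 2, 3** | $\alpha\ge1$ | $\widetilde{\mathcal O}(T^{-1/2})$ | yes |
| **Theorem 4** (all methods) | $0\le\alpha\le1/2$ | $\widetilde\Omega(T^{-1/(3-2\alpha)})$ | – |
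| **Theorem 5** (single-use methods) | every $\alpha$ | $\Omega(T^{-1/3})$ | – |

## 2 Related work

We review variance reduction, adaptivity, and the Monte Carlo techniques on which our method builds.

### 2.1 Stochastic variance reduction methods

SPIDER (Fang et al., 2018) and STORM (Cutkosky and Orabona, 2019) evaluate a fresh sample at two nearby points and then discard it. The main lower bound of Arjevani et al. (2023) concerns methods of this kind. The noise in their instance is one scalar random variable times a fixed map, so it satisfies our assumption for every $\alpha$. With a different instance, they also obtain lower bounds for oracles that allow samples to be reused.

Similarity between samples has been exploited through given neighborhoods (Hofmann et al., 2015), clusters (Allen-Zhu et al., 2016), strata (Tyurin et al., 2022), and polynomial interpolation in the data (Jadbabaie et al., 2020). These works treat finite sums and use the data or a supplied partition. We use neither.

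### 2.2 Adaptive stochastic algorithms

STORM+ (Levy et al., 2021), META-STORM (Liu et al., 2022) and Ada-STORM (Jiang et al., 2024) remove the need to know problem parameters. Marumo and Takeda (2026) give a general construction of parameter-free methods. Jiang et al. (2026) obtain the rates $T^{-1/4}$, $T^{-1/3}$ and $T^{-1/2}$ with one algorithm, the last for noiseless gradients. None of these results improves on $T^{-1/3}$ for a noisy i.i.d. oracle. We choose among runs by validation, as do Ghadimi and Lan (2013) and Attia and Koren (2024).

### 2.3 Control variates for families of integrals

Boyaval and Lelièvre (2010) proposed using previously computed members of a parametric family as control variates, with a basis built offline. Binev et al. (2011) relate the Gram–Schmidt residuals of a greedy basis to approximation widths. Nested sample sizes come from multilevel Monte Carlo (Heinrich, 2001), and nested reference points from Zhou et al. (2018). We also use weighted least squares (Cohen and Migliorati, 2017), and one step of our proof is a form of the ridge regression identity of Zhdanov and Kalnishkan (2013).

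Two features of our setting require a new analysis. The basis must be learned online, within the budget. Moreover, each integrand depends on the samples that are being reused, which is the overfitting problem of adaptive data analysis (Dwork et al., 2015).

## 3 Adaptive variance reduction with reused samples

We state the assumptions, present the method for a known exponent, and then remove that knowledge.

### 3.1 Assumptions

There is an i.i.d. sequence $\xi_1,\xi_2,\dots$ that the algorithm does not see. An oracle call names a point $x$ and an index $r$, and returns $\nabla f(x;\xi_r)$. Indices may be repeated, and every call is counted.

For a map $h$ between Euclidean spaces, write $\|h\|_{\mathcal B}=\max\{\sup_x\|h(x)\|,\operatorname{Lip}(h)\}$.

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Noise with exponent $\alpha\ge0$).** The noise $\nu_\xi=\nabla f(\cdot;\xi)-\nabla f$ has mean zero. For every integer $k\ge1$ there are maps $\psi_1,\dots,\psi_{k-1}$ and measurable real functions $\phi_1,\dots,\phi_{k-1}$, which may depend on $k$, such that
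$$\nu^{(k)}_\xi:=\nu_\xi-\sum_{i<k}\phi_i(\xi)\psi_i\qquad\text{satisfies}\qquad \mathbb E\|\nu^{(k)}_\xi\|_{\mathcal B}^2\le\sigma^2k^{-2\alpha}.$$

**Assumption 3.** The initial point satisfies $f(x_0)-\inf f\le\Delta_f$.

For $\alpha=0$, Assumptions 1 and 2 amount to bounded variance and average smoothness with the supremum over points inside the expectation. This is stronger than the assumptions of Jiang et al. (2024). It is weaker than requiring uniformly smooth samples with bounded gradients, as STORM does. Assumption 2 for one exponent implies it for all smaller ones. Three examples follow.

- **Losses that are smooth in the data.** Let $\xi$ have any distribution on $[0,1]^p$, and let $\xi\mapsto\nu_\xi$ be $r$ times continuously differentiable in the norm $\|\cdot\|_{\mathcal B}$. Piecewise Taylor expansion gives $\alpha=r/p$. The constant $\sigma$ may be large when $p$ is large.
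- **Latent low dimension.** Suppose that, for each $\delta\in(0,1]$, the support of $\xi$ can be covered by $\mathcal O(\delta^{-p})$ balls of radius $\delta$ in some unknown metric, and that $\xi\mapsto\nu_\xi$ is Lipschitz in that metric. Replacing $\xi$ by the nearest center gives $\alpha=1/p$.
- **Power laws.** Let $\xi\in\mathbb N$ with $\mathbb P(\xi=i)=\mathcal O(i^{-\gamma})$, $\gamma>1$, and let $\|\nu_\xi\|_{\mathcal B}$ be bounded. Keeping the first $k-1$ atoms gives $\alpha=(\gamma-1)/2$.

### 3.2 The proposed method

Let $T\ge2$ be a power of two. The method has two parameters: $s\in[0,1/2]$ and a power of two $D\ge1$ with $D^{2s}\le T$. Let $R$ be the largest power of two not exceeding $(T/D^{2s})^{1/(3-2s)}$, so that $1\le R\le\sqrt T$. The step length is $\eta=R/T=2^{-J}$.

For an iteration $t$, put $t_j=2^j\lfloor t/2^j\rfloor$. Then
$$\nabla f(x_t)=\sum_{j=0}^{J-1}\big[\nabla f(x_{t_j})-\nabla f(x_{t_{j+1}})\big]+\nabla f(x_{t_J}).\tag{1}$$
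We number the terms $0,\dots,J$. Term $j$ changes once in $2^j$ iterations, so we can afford about $2^j$ oracle calls for it.

Each term is the mean of a *query*. A query of scale $a$ is a function $h(\xi)=\nabla f(x;\xi)-\nabla f(y;\xi)$ with $\|x-y\|\le a$. We also regard $h(\xi)=\nabla f(x;\xi)$ as a query of scale $1$. With steps of length at most $\eta$, term $j$ has scale $2^j\eta$ for every $j\le J$.

The core of the method is an estimator that answers $N$ successive queries with about $m$ oracle calls each, where $N\le m$ are powers of two. It draws $Nm$ samples and arranges them in nested pools. Pool $i$ consists of the first $B_i$ samples, where
$$B_i=2^iDm,\qquad M_i=\frac N{2^iD},\qquad\lambda_i=a^2B_iM_i^{-2s},\qquad 0\le i\le \log_2(N/D).$$
For a query $h$, let $H_i$ be the matrix with rows $h(\xi_1)^\top,\dots,h(\xi_{B_i})^\top$. Let $w_0=\mathbf 1$. For $i\ge1$, let $w_i\in\mathbb R^{B_i}$ equal $-1$ on its first half and $+1$ on its second half. Telescoping the pool averages gives
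$$\frac1{Nm}\sum_{r=1}^{Nm}h(\xi_r)=\sum_i\frac1{B_i}H_i^\top w_i.\tag{2}$$

We can afford to read $H_i$ in full for only $M_i$ of the queries. From these we learn a substitute $\theta_i$ for $w_i$, together with a subspace $\mathcal S$ that approximately contains the columns of $H_i$. The routine $\mathsf{Eval}(H,\mathcal S,\theta)$, defined in Lemma 1, then estimates $H^\top\theta$ from $\mathcal O(m\log 2m)$ rows of $H$.

**Algorithm 1: Recycle$(N,m,a)$**

If $N\le D$, answer each query by its average over $m$ fresh samples. Otherwise draw $Nm$ fresh samples and start with empty matrices $Y_i$. For the $t$-th query, $t=1,\dots,N$:

1. Set $\theta_0=\mathbf 1$. For $i\ge1$, set $\theta_i=Y_i(Y_i^\top Y_i+\lambda_iI)^{-1}Y_i^\top w_i$, which is zero if $Y_i$ is empty.
2. Answer $\sum_iB_i^{-1}\,\mathsf{Eval}(H_i,\operatorname{span}(\mathbf 1,Y_i),\theta_i)$.
3. For each $i$ such that $2^iD$ divides $t$, choose one of the last $2^iD$ queries uniformly at random and read its matrix $H_i$ in full. Draw a standard Gaussian vector $z$. Subtract from $H_iz$ the mean of its entries, and append the result to $Y_i$ as a column.

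**Algorithm 2: Normalized descent with recycled samples**

For $t=0,\dots,T-1$:

1. For each $j\le J$ such that $2^j$ divides $t$, estimate term $j$ of (1) by Recycle$(N_j,2^j,2^j\eta)$, where $N_j=\min\{2^j,T/2^j\}$. Each $j$ has its own copy of Recycle, which is replaced by a new copy after $N_j$ queries.
2. Let $v_t$ be the sum of the current estimates of the $J+1$ terms.
3. Set $x_{t+1}=x_t-\eta v_t/\|v_t\|$, with $0/0=0$.

Return $x_\tau$ for $\tau$ uniform in $\{0,\dots,T-1\}$.

We call $(s,D)$ *valid* if one of the following holds:

- **(a)** $s\le\alpha$ and $D\ge d$;
- **(b)** $s+1/2\le\alpha$.

**Theorem 1.** *Under Assumptions 1–3, if $(s,D)$ is valid, Algorithm 2 satisfies*
$$\mathbb E\|\nabla f(x_\tau)\|\le C\Big(\Delta_f+L+(1+\sigma)^2\log^{9/2}T\Big)\Big(\frac{D^{2s}}T\Big)^{\frac1{3-2s}},$$
*where $C$ is universal. For any $(s,D)$ it makes $\mathcal O(T\log^3T)$ oracle calls.*

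**Remark.** The proof rests on two facts. First, the parts of successive queries that earlier queries do not explain are mutually orthogonal, so Assumption 2 forces most of them to be small. Second, the same orthogonality lets us charge all the overfitting in a pool to the norm of a single projection of $w_i$. A few answers may be poor, but normalized descent needs only a small average error.

### 3.3 Adapting to an unknown exponent

Given a budget of $T$ oracle calls, let $T'$ be the largest power of two with $C'T'\log^4T'\le T$, for a large universal constant $C'$. Let $\bar d$ be the smallest power of two that is at least $d$. Run Algorithm 2 from $x_0$ for $T'$ iterations, for every pair
$$s\in\Big\{0,\frac1{2\log_2T'},\frac2{2\log_2T'},\dots,\frac12\Big\},\qquad D\in\{1,\bar d\},\qquad D^{2s}\le T'.$$
Average $T'$ fresh gradients at each output. Return the output $\hat x$ whose average has the smallest norm.

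**Theorem 2.** *Let $T$ exceed a universal constant. This procedure makes at most $T$ oracle calls. Under Assumptions 1–3,*
$$\mathbb E\|\nabla f(\hat x)\|\le\widetilde{\mathcal O}(\Delta_f+L+1+\sigma^2)\cdot\begin{cases}(d^{2\alpha}/T)^{1/(3-2\alpha)}&\text{if }0\le\alpha\le1/2,\\[2pt] T^{-1/(4-2\alpha)}&\text{if }1/2\le\alpha\le1.\end{cases}$$

**Remark.** The bound holds for every exponent that the problem admits. The rate is therefore always $\widetilde{\mathcal O}(T^{-1/3})$, it is $\widetilde{\mathcal O}(\sqrt{d/T})$ for $\alpha\ge1/2$, and it is $\widetilde{\mathcal O}(T^{-1/2})$ for $\alpha\ge1$. For any $\alpha>0$, the first line is smaller than $T^{-1/3}$ once $T>d^3$. The method uses only linear algebra and runs in expected time polynomial in $T$ and $d$, although it needs much more memory than STORM.

## 4 Extension to stochastic compositional optimization

The estimator tracks the mean of any random map along any slowly moving path. We apply it to
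$$\min_x F(x)=f(g(x)),$$
given unbiased oracles $g(x;\zeta)$, $\nabla g(x;\zeta)$ and $\nabla f(u;\xi)$. In this section, $d$ is the larger of the input dimensions of $f$ and $g$.

**Assumption 4.** The maps $f$ and $g$ are $G$-Lipschitz, with $G\ge1$, and have $L$-Lipschitz derivatives. The noise of each of the three oracles satisfies Assumption 2, with the Frobenius norm for Jacobians. Also, $F(x_0)-\inf F\le\Delta_F$.

Call steps 1 and 2 of Algorithm 2 a *tracker*. We run three trackers with independent samples. The first two follow $x_t$ and give estimates $\hat u_t$ of $g(x_t)$ and $A_t$ of $\nabla g(x_t)$. The third needs a slowly moving input. Let $\Pi_r$ be the projection onto the ball of radius $r$ about the origin, and set
$$u_{-1}=g(x_0;\zeta),\qquad u_t=u_{t-1}+\Pi_\eta(\hat u_t-u_{t-1}).$$
The third tracker follows $u_t$ and gives an estimate $o_t$ of $\nabla f(u_t)$. For a guess $\hat G$, we update
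$$v_t=A_t^\top\Pi_{\hat G}(o_t),\qquad x_{t+1}=x_t-\frac{\eta}{2\hat G}\frac{v_t}{\|v_t\|}.$$

We add $\hat G\in\{1,2,4,\dots,T'\}$ to the grid of Section 3.3, and replace $\log^4$ by $\log^5$ in the definition of $T'$. To validate a point, we use three independent batches of size $T'$. They estimate $g$, $\nabla g$, and $\nabla f$ at the estimated value of $g$.

**Theorem 3.** *Under Assumption 4, if $T'\ge G$, then $\mathbb E\|\nabla F(\hat x)\|$ obeys the rates of Theorem 2, with a factor polynomial in $\Delta_F,L,G,\sigma$.*

**Remark.** Under average smoothness and Lipschitz continuity alone, the adaptive rate is $\mathcal O(T^{-1/3})$ (Jiang et al., 2024).

## 5 Lower bounds

In both results below, the algorithm may be randomized, may know all parameters, and may also receive the values $f(x;\xi)$. The constant $c>0$ is universal, and $T$ exceeds a universal constant.

**Theorem 4.** *Let $\alpha\in[0,1/2]$. For every algorithm making at most $T$ oracle calls, there is a problem in dimension $\mathcal O(\log T)$ that satisfies Assumptions 1–3 with $L=\sigma=\Delta_f=1$, on which the output satisfies*
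$$\mathbb E\|\nabla f(\hat x)\|\ge c\,(T\log T)^{-1/(3-2\alpha)}.$$

**Remark.** Hence no guarantee $\operatorname{poly}(d)\,T^{-\beta}$ with $\beta>1/(3-2\alpha)$ is possible. For $\alpha>1/2$, the exponent $1/2$ cannot be improved either. Indeed, $f(x;\xi)=(x-\xi)^2/2$ with Gaussian $\xi$ admits every $\alpha$, and solving it means estimating a Gaussian mean. So the optimal exponent among guarantees polynomial in $d$ is $1/\max\{2,3-2\alpha\}$ for every $\alpha\ge0$.

Call an algorithm *single-use* if in each round it chooses finitely many points, evaluates one fresh sample at them, and never returns to that sample. SGD, SPIDER, STORM and Ada-STORM are single-use in the i.i.d. setting.

**Theorem 5.** *For every single-use algorithm making at most $T$ oracle calls, there is a problem in dimension $\mathcal O(\log T)$ that satisfies Assumptions 1–3 with $L=\sigma=\Delta_f=1$ for all $\alpha$ at once, on which $\mathbb E\|\nabla f(\hat x)\|\ge cT^{-1/3}$.*

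**Remark.** Theorem 5 applies the Bernoulli noise argument of Arjevani et al. (2023) to the low-dimensional function built for Theorem 4. It shows that the gain in Theorem 2 comes from reusing samples, and not from the small dimension.

## 6 Conclusion

Approximability of the noise at any polynomial rate breaks the $T^{-1/3}$ barrier, and an algorithm can exploit it without being told anything about it. We determined the optimal exponent when polynomial dependence on the dimension is allowed, and obtained the dimension-free rate of gradient descent for $\alpha\ge1$. We have not determined the optimal dimension-free exponent for $0<\alpha<1$. We have also not optimized the logarithmic factors, and we do not know whether the supremum in Assumption 2 can be moved outside the expectation.

## Appendix A. Proof of Theorem 1

Throughout, $\ell=\log_2T$, the pair $(s,D)$ is valid, and $C$ denotes universal constants. Lemmas 1–5 use only Assumption 2. They hold for any random map from $\mathbb R^d$ to a Euclidean space, whether or not it is a gradient.

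We first define $\mathsf{Eval}$. It is weighted least squares followed by importance sampling of the residual.

**Lemma 1.** *Let $\theta\in\mathbb R^B$, and let $\mathcal S\subseteq\mathbb R^B$ be a subspace of dimension $k\in[1,m]$ with orthogonal projector $P_{\mathcal S}$. There is a randomized routine that reads $\mathcal O(m\log2m)$ rows of a matrix $H$ and satisfies*
$$\mathbb E\|\mathsf{Eval}(H,\mathcal S,\theta)-H^\top\theta\|^2\le\frac3m\|\theta\|^2\|(I-P_{\mathcal S})H\|_F^2.$$

*Proof.* Return $0$ if $\theta=0$. Otherwise, let the columns of $U$ be an orthonormal basis of $\mathcal S$, and let $U_r$ be the $r$-th row of $U$. Draw $q=\lceil8m\ln2m\rceil$ independent indices with probabilities $p_r=\|U_r\|^2/k$. Let $S$ be the average of the matrices $e_re_r^\top/p_r$ over these indices.

The matrix Chernoff bound (Tropp, 2012) states that a sum of independent positive semidefinite $k\times k$ matrices of norm at most $\beta$, with total mean $I$, has an eigenvalue below $1/2$ with probability at most $ke^{-1/(8\beta)}$. Here $\beta=k/q$, so $U^\top SU\succeq I/2$ with probability at least $1/2$. Redraw the indices until this holds, which needs no rows of $H$. Then read the chosen rows and set $\hat H=U(U^\top SU)^{-1}U^\top SH$.

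With $X=(I-P_{\mathcal S})H$, we have the orthogonal decomposition
$$H-\hat H=X-U(U^\top SU)^{-1}U^\top SX.$$
Before conditioning, $U^\top SX$ is an average of $q$ independent centered terms, each with second moment at most $k\|X\|_F^2$. Conditioning costs at most a factor $2$. Hence
$$\mathbb E\|H-\hat H\|_F^2\le(1+8k/q)\|X\|_F^2\le3\|X\|_F^2.$$

Finally, draw $m$ new indices $r_1,\dots,r_m$ with probabilities $\theta_r^2/\|\theta\|^2$, and return
$$\hat H^\top\theta+\frac{\|\theta\|^2}m\sum_{i=1}^m\frac{(H-\hat H)^\top e_{r_i}}{\theta_{r_i}}.$$
Given $\hat H$, this has mean $H^\top\theta$ and variance at most $\|\theta\|^2\|H-\hat H\|_F^2/m$. ∎

Call a random vector $z$ *sub-Gaussian* if $\mathbb Ee^{\langle z,y\rangle}\le e^{\|y\|^2}$ for all $y$. The next lemma is standard.

**Lemma 2.** *If $z$ is sub-Gaussian and $\|X\|_F\le\Omega$, then $Z=\|Xz\|$ satisfies $\mathbb Ee^{Z^2/(8\Omega^2)}\le2$. Any $K$ random variables with this property satisfy $\mathbb E\max_pZ_p^2\le8\Omega^2\ln2K$.*

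*Proof.* For an independent standard Gaussian vector $z'$,
$$\mathbb Ee^{Z^2/(8\Omega^2)}=\mathbb Ee^{\langle Xz,z'\rangle/(2\Omega)}\le\mathbb Ee^{\|X^\top z'\|^2/(4\Omega^2)}=\det\Big(I-\frac{XX^\top}{2\Omega^2}\Big)^{-1/2}\le\sqrt2.$$
For the second claim, apply Jensen's inequality and bound the largest exponential by the sum. ∎

Next we express Assumption 2 on a pool of $B$ i.i.d. samples, where $B\le2T$ is a power of two. Fix one of the two types of query and a scale $a\in[1/T,1]$. Call a query of this type and scale *admissible* if its points lie within distance $T$ of $x_0$. All queries of Algorithm 2 are admissible.

For $l\ge0$, let $P_l$ be the projector onto the span of $\mathbf 1$ and the vectors $(\phi(\xi_r))_{r\le B}$, where $\phi$ ranges over the coefficient functions for $k=1,2,4,\dots,2^l$. These spans are nested, $\operatorname{rank}P_l\le2^{l+1}$, and $P_0$ projects onto $\mathbf 1$. The matrix $(I-P_l)H$ is unchanged if the oracle is replaced by the remainder $\nu^{(2^l)}_\xi$. So every admissible query satisfies
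$$\|(I-P_l)H\|_F\le\Omega_l:=a\Big(\sum_{r\le B}\|\nu^{(2^l)}_{\xi_r}\|_{\mathcal B}^2\Big)^{1/2},\qquad\mathbb E\Omega_l^2\le a^2\sigma^2B\,2^{-2l\alpha}.\tag{3}$$
These projectors appear only in the analysis.

**Lemma 3.** *Let $B\ge2$, and let $w\in\mathbb R^B$ equal $-1$ on its first half and $+1$ on its second. For $2^n\le B$, let $\Xi_n=\sup\|H^\top(I-P_n)w\|$, where the supremum is over admissible queries. Then*
$$\mathbb E\|P_nw\|^2\le2^{n+2},\qquad\mathbb E\,\Xi_n^2\le C\ell^2a^2\sigma^2BD\,2^{-2ns}.$$

*Proof.* Swapping $\xi_r$ and $\xi_{r+B/2}$ at random, independently for each $r\le B/2$, preserves the law of the pool. We may therefore take $w=(-\varsigma,\varsigma)$, where $\varsigma$ is a uniform sign vector independent of the samples. This $w$ is sub-Gaussian and has covariance at most $2I$. Thus, given the samples, $\mathbb E\|P_lw\|^2\le2^{l+2}$ for every $l$.

*Case (a).* Moving each point of a query by at most $a/\sqrt B$ changes $(I-P_n)H$ by at most $2\Omega_n/\sqrt B$ in Frobenius norm. It therefore changes $H^\top(I-P_n)w$ by at most $2\Omega_n$. The admissible queries have a net of this resolution with at most $(1+2T\sqrt B/a)^{2d}\le e^{Cd\ell}$ elements. Given the samples, Lemma 2 yields $\mathbb E\,\Xi_n^2\le Cd\ell\,\Omega_n^2$. Now use (3), $d\le D$ and $s\le\alpha$.

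*Case (b).* With $2^{n'}=B$,
$$\Xi_n\le\sum_{l=n}^{n'-1}\Omega_l\|(P_{l+1}-P_l)w\|+\Omega_{n'}\sqrt B.$$
The term with index $l\in[n,n']$ has $L^2$ norm at most $Ca\sigma\sqrt B\,2^{-l\alpha}2^{l/2}\le Ca\sigma\sqrt B\,2^{-ns}$. There are at most $\ell+2$ terms. ∎

The following lemma is the main step.

**Lemma 4.** *Let $N\le m$ be powers of two with $Nm\le T$. Suppose that Recycle$(N,m,a)$ receives admissible queries $h_t$. Each may depend on the pool and on all earlier random choices. Then it makes $\mathcal O(Nm\ell^2)$ oracle calls, and its answers $\hat\mu_t$ satisfy*
$$\frac1N\sum_{t=1}^N\mathbb E\big\|\hat\mu_t-\mathbb E_\xi h_t(\xi)\big\|\le C\ell^{7/2}(1+\sigma)^2\frac a{\sqrt m}\Big(\frac DN\Big)^s.$$

*Proof.* If $N\le D$, each expected error is at most $a\sigma/\sqrt m$, which suffices. Let $N>D$.

There are at most $\ell+1$ pools. For pool $i$, step 3 of Algorithm 1 reads $M_iB_i=Nm$ rows in total. Step 2 reads $\mathcal O(m\ell)$ rows per query, and Lemma 1 applies because the subspace has dimension at most $M_i\le m$. A row costs at most two oracle calls. This proves the cost bound.

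By (2), the error of an answer is
$$\sum_i\underbrace{\frac{\mathsf{Eval}_i-H_i^\top\theta_i}{B_i}}_{\mathrm{(A)}}+\sum_{i\ge1}\underbrace{\frac{H_i^\top(\theta_i-w_i)}{B_i}}_{\mathrm{(B)}}+\underbrace{\frac1{Nm}\sum_{r\le Nm}h(\xi_r)-\mathbb E_\xi h(\xi)}_{\mathrm{(C)}}.$$

Fix a pool and drop the index $i$. Write $M=2^n$. The queries form $M$ consecutive groups of equal size. During group $p$, the weight vector $\theta^p$ and the subspace $\mathcal S^p$ are fixed. After that group the algorithm chooses one of its queries, with matrix $H^p$, and stores $y_p=(I-P_0)H^pz_p$.

Define the augmented vectors
$$\tilde y_p=(y_p,\sqrt\lambda\,e_p)\in\mathbb R^B\times\mathbb R^M,\qquad\tilde w=(w,0).$$
The $\tilde y_p$ are linearly independent. Let $q_1,\dots,q_M$ be their Gram–Schmidt orthonormalization. Let $\rho_p=\langle q_p,\tilde y_p\rangle$ be the distance from $\tilde y_p$ to the span of its predecessors, and let $\rho=(\rho_1,\dots,\rho_M)$.

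**The residuals are small.** Put $\omega_l=\max_p\|(I-P_l)y_p\|$, and let $P_l$ act on the first block of an augmented vector. Since $P_0y_p=0$,
$$y_p=\sum_{l<n}(P_{l+1}-P_l)y_p+(I-P_n)y_p.$$
Hence
$$\rho_p\le\sum_{l<n}\omega_l\|(P_{l+1}-P_l)q_p\|+\omega_n+\sqrt\lambda.$$
Orthonormality gives $\sum_p\|(P_{l+1}-P_l)q_p\|^2\le2^{l+2}$. By the triangle inequality in $\mathbb R^M$,
$$\|\rho\|\le2\sum_{l\le n}2^{l/2}\omega_l+\sqrt{M\lambda}.$$
Each $z_p$ is standard Gaussian given the samples and $H^p$. So (3) and Lemma 2, applied conditionally on the samples, give $\mathbb E\omega_l^2\le8\ln(2M)\,\mathbb E\Omega_l^2$. As $s\le\min\{\alpha,1/2\}$ and $\lambda=a^2BM^{-2s}$, we obtain
$$(\mathbb E\|\rho\|^2)^{1/2}\le C\ell^{3/2}(1+\sigma)\,a\sqrt B\,M^{1/2-s}.\tag{4}$$

**The weights are small.** Let $i\ge1$, and put $\Theta^2=\sum_p\langle q_p,\tilde w\rangle^2$. The vector
$$\Big(P_nw,\ \big(\lambda^{-1/2}\langle y_p,(I-P_n)w\rangle\big)_{p\le M}\Big)$$
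has the same inner product as $\tilde w$ with every $\tilde y_p$. It therefore has the same projection onto their span, and its norm is at least $\Theta$. Averaging over $z_p$ gives
$$\mathbb E\langle y_p,(I-P_n)w\rangle^2=\mathbb E\|(H^p)^\top(I-P_n)w\|^2\le\mathbb E\,\Xi_n^2.$$
By Lemma 3,
$$\mathbb E\Theta^2\le4M+\frac M\lambda\,\mathbb E\,\Xi_n^2\le C\ell^2(1+\sigma)^2MD.\tag{5}$$

By its formula, $\theta^p$ is the first block of the projection of $\tilde w$ onto $\operatorname{span}(\tilde y_1,\dots,\tilde y_{p-1})$. In the second block, that projection has no $e_p$ component. Consequently,
$$\|\theta^p\|\le\Theta,\qquad\langle y_p,w-\theta^p\rangle=\rho_p\langle q_p,\tilde w\rangle.\tag{6}$$
For $i=0$ we have $\|\theta^p\|^2=Dm$. Since $M\le m$, every pool satisfies
$$\mathbb E\|\theta^p\|^2\le C\ell^2(1+\sigma)^2Dm.\tag{7}$$

**Bounding (A).** The query behind $H^p$ is drawn uniformly after group $p$ has ended. So the expected group average of any function of $(H,\theta^p,\mathcal S^p)$ equals its expectation at $H^p$. Moreover, since $\mathbf 1\in\mathcal S^p$,
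$$\mathbb E\|(I-P_{\mathcal S^p})H^p\|_F^2=\mathbb E\operatorname{dist}(y_p,\mathcal S^p)^2\le\mathbb E\rho_p^2.$$
By Lemma 1, the Cauchy–Schwarz inequality and (7), the expected norm of (A), averaged over the $N$ queries, is at most
$$\frac{\sqrt{3/m}}{MB}\sum_p\big(\mathbb E\|\theta^p\|^2\,\mathbb E\rho_p^2\big)^{1/2}\le\frac{C\ell(1+\sigma)\sqrt{MD}}{MB}\,(\mathbb E\|\rho\|^2)^{1/2}.\tag{8}$$

**Bounding (B).** For $i\ge1$, both $w$ and $\theta^p$ are orthogonal to $\mathbf 1$. Thus
$$\mathbb E_{z_p}|\langle y_p,w-\theta^p\rangle|=\sqrt{2/\pi}\,\|(H^p)^\top(w-\theta^p)\|.$$
By (6), the averaged expected norm of (B) equals
$$\frac{\sqrt{\pi/2}}{MB}\,\mathbb E\sum_p\rho_p|\langle q_p,\tilde w\rangle|\le\frac{\sqrt{\pi/2}}{MB}\big(\mathbb E\|\rho\|^2\,\mathbb E\Theta^2\big)^{1/2}.$$
By (5), this is also bounded by the right side of (8). Using (4), $MB=Nm$ and $M\le N/D$, that right side is at most
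$$C\ell^{5/2}(1+\sigma)^2aM^{1/2-s}\sqrt{\frac D{Nm}}\le C\ell^{5/2}(1+\sigma)^2\frac a{\sqrt m}\Big(\frac DN\Big)^s.$$

**Bounding (C).** Take the supremum over admissible queries and introduce $Nm$ further independent samples. By Jensen's inequality, the expected supremum is at most $\mathbb E\,\Xi_0/(Nm)$ for the pool of size $2Nm$. Lemma 3 bounds this by $C\ell a\sigma\sqrt{D/(Nm)}$, and $\sqrt{D/N}\le(D/N)^s$.

Summing over the pools completes the proof. ∎

**Lemma 5.** *Along any adaptively chosen path with $\|x_{t+1}-x_t\|\le\eta$, steps 1 and 2 of Algorithm 2 make $\mathcal O(T\ell^3)$ oracle calls and satisfy*
$$\frac1T\sum_{t<T}\mathbb E\|v_t-\nabla f(x_t)\|\le\frac{C\ell^{9/2}(1+\sigma)^2}R.$$

*Proof.* Term $j$ generates $T/2^j$ queries, and each answer is used for $2^j$ iterations. By Lemma 4, it costs $\mathcal O(T\ell^2)$ calls. Its average error is at most
$$C\ell^{7/2}(1+\sigma)^2\cdot\eta D^s\,2^{j/2}N_j^{-s}.$$
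The factor $2^{j/2}N_j^{-s}=\max\{2^{j(1/2-s)},2^{j(1/2+s)}T^{-s}\}$ is non-decreasing in $j$. Since $R\le\sqrt T$, we have $N_J=R$. By the choice of $R$,
$$\eta D^s2^{J/2}N_J^{-s}=D^sR^{1/2-s}T^{-1/2}\le1/R.$$
Now sum over the at most $\ell+1$ terms. ∎

To finish, we use the usual inequality for normalized steps (Cutkosky and Mehta, 2020). Since $\langle\nabla f(x_t),v_t/\|v_t\|\rangle\ge\|\nabla f(x_t)\|-2\|v_t-\nabla f(x_t)\|$, smoothness gives
$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|v_t-\nabla f(x_t)\|+L\eta^2/2.$$
Summing over $t$,
$$\mathbb E\|\nabla f(x_\tau)\|\le\frac{\Delta_f}{\eta T}+\frac{L\eta}2+\frac2T\sum_{t<T}\mathbb E\|v_t-\nabla f(x_t)\|.\tag{9}$$
We have $\eta T=R$, $\eta\le1/R$ and $1/R\le2(D^{2s}/T)^{1/(3-2s)}$. Lemma 5 now proves Theorem 1. The count of oracle calls did not use validity. ∎

## Appendix B. Proof of Theorem 2

Let $\ell=\log_2T'$. There are $K=\mathcal O(\ell)$ runs, so the total cost is $\mathcal O(T'\ell^4)$. This is at most $T$ when $C'$ is large enough.

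Each validation average has mean squared error at most $\sigma^2/T'$. The largest of the $K$ errors therefore has expectation at most $\sigma\sqrt{K/T'}$. For the output $x$ of any fixed run,
$$\mathbb E\|\nabla f(\hat x)\|\le\mathbb E\|\nabla f(x)\|+2\sigma\sqrt{K/T'}.\tag{10}$$
The last term is within all the claimed bounds.

The binary logarithm of $(D^{2s}/T')^{1/(3-2s)}$ has derivative $(6\log_2D-2\ell)/(3-2s)^2\ge-\ell/2$ in $s$. Rounding $s$ down to the grid thus increases the rate by a factor of at most $2^{1/4}$. It also preserves validity.

For $\alpha\le1/2$, apply Theorem 1 to the rounding of $(\alpha,\bar d)$. If $\bar d^{2\alpha}>T'$, use $(0,\bar d)$ instead; its rate is at most $1$, and hence below $(\bar d^{2\alpha}/T')^{1/(3-2\alpha)}$. For $1/2\le\alpha\le1$, use the rounding of $(\alpha-1/2,1)$. Since $\bar d\le2d$ and $T'=\Omega(T/\log^4T)$, the theorem follows. ∎

## Appendix C. Proof of Theorem 3

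Consider a run with valid $(s,D)$ and $G\le\hat G\le2G$, and write $T$ for its number of iterations. Both $x_t$ and $u_t$ move by at most $\eta$ per step. Also, $u_0$ is independent of the samples of the third tracker. So Lemma 5 applies to all three trackers.

Put $e_t=\|u_t-g(x_t)\|$, $\delta_t=\|\hat u_t-g(x_t)\|$ and $e_{-1}=\|u_{-1}-g(x_0)\|$. The point $u_t$ minimizes the $1$-strongly convex function
$$u\mapsto\eta\|u-\hat u_t\|+\tfrac12\|u-u_{t-1}\|^2.$$
Compare it with $u=g(x_t)$. We have $\|u_t-\hat u_t\|\ge e_t-\delta_t$, and $g(x_t)$ moves by at most $\eta/2$ per step. Hence
$$e_t^2+2\eta e_t\le4\eta\delta_t+(e_{t-1}+\eta/2)^2.$$
Add $\eta^2/4$ to both sides and telescope $(e_t+\eta/2)^2$. This gives
$$\frac1T\sum_{t<T}e_t\le\frac{(e_{-1}+\eta/2)^2}R+\frac4T\sum_{t<T}\delta_t+\frac\eta4,$$
where $\mathbb Ee_{-1}^2\le\sigma^2$.

The projection $\Pi_{\hat G}$ is non-expansive and fixes $\nabla f(g(x_t))$. Therefore
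$$\|v_t-\nabla F(x_t)\|\le\hat G\|A_t-\nabla g(x_t)\|_F+G\|o_t-\nabla f(u_t)\|+GLe_t.$$
The expected average of the right side is $\widetilde{\mathcal O}(1/R)$, with a factor polynomial in $L,G,\sigma$. The function $F$ is $L(G+G^2)$-smooth. Applying (9) with step length $\eta/(2\hat G)$ gives $\mathbb E\|\nabla F(x_\tau)\|=\widetilde{\mathcal O}(1/R)$.

For validation at a point $x$, let $\bar u,\bar A,\bar o$ be the three batch averages. Then
$$\|\bar A^\top\bar o-\nabla F(x)\|\le\|\bar A-\nabla g(x)\|_F\|\bar o\|+G\|\bar o-\nabla f(\bar u)\|+GL\|\bar u-g(x)\|.$$
Given $x$, the averages $\bar A$ and $\bar o$ are independent, and $\mathbb E\|\bar o\|^2\le G^2+\sigma^2$. So the mean squared validation error is $\mathcal O(1/T)$, again with a polynomial factor. The argument of Appendix B now applies with $K=\mathcal O(\log^2T)$ runs. ∎

## Appendix D. Proof of Theorem 4

We hide a long valley in a landscape that slopes back to the start, in the spirit of Vavasis (1993). The gates and the squashing map follow Carmon et al. (2020). The noise spreads a weak signal over all samples, an idea also used for finite sums by Peng et al. (2026).

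### D.1 The construction

Let $u_1,\dots,u_K$ be *keys* in $\{\pm q^{-1/2}\}^q$. Write $x=(\tau,y_0,y_1,y_2,y_3)\in\mathbb R\times(\mathbb R^q)^4$, and define
$$\pi(y)=\frac y{\sqrt{1+\|y\|^2}},\qquad c_t(x)=\langle u_t,\pi(y_{t\bmod4})\rangle\in(-1,1).$$
Fix the following $C^\infty$ functions from $\mathbb R$ to $[0,1]$:

- $\Gamma_1$ is non-decreasing, equals $0$ up to $1/4$, and equals $1$ from $1/3$ on.
- $\Gamma_2$ is non-decreasing, equals $0$ up to $1/3$, and equals $1$ from $1/2$ on.
- $\varphi$ is supported in $[-1,1]$ and satisfies $\sum_{t\in\mathbb Z}\varphi(\tau-t)=1$.
- $\chi$ is supported in $[-2,2]$ and equals $1$ on $[-1,1]$.

The gates are $a_t=\Gamma_1(c_t)$ and $b_t=\Gamma_2(c_t)$ for $1\le t\le K$. Both gates equal $1$ for $t\le0$, and both equal $0$ for $t>K$. Note that $b_t>0$ implies $a_t=1$.

A sample is $\xi=(\xi^1,\dots,\xi^K)$ with $\mathbb E\xi^t=u_t$. With $\kappa=1+16\|\chi'\|_\infty$, set
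$$b(x)=\sum_{t\in\mathbb Z}\varphi(\tau-t)\,b_t,$$
$$Q(x;\xi)=\sum_{t=1}^K\chi(\tau-t)(a_{t-1}+a_{t+1})\big(1+\langle\xi^t,\pi(y_{t\bmod4})\rangle\big),$$
$$\Phi(x;\xi)=\kappa\tau\,(1-2b(x))-Q(x;\xi)+\frac18\sum_{i=0}^3\|y_i\|^2.$$
The means $Q(x)$ and $\Phi(x)$ are obtained by substituting $\xi^t=u_t$.

At most four terms of $Q$ are nonzero at any $\tau$. The map $\pi$ and its first two derivatives are bounded by universal constants. Also, $b=1$ for $\tau\le0$, and $b=0$ for $\tau\ge K+1$. It follows that
$$\|\nabla^2\Phi\|\le CK,\qquad\Phi(0)\le0,\qquad\inf\Phi\ge-\kappa(K+1)-16.$$
Hence, for a large universal $C_0$, the function $f=\Phi/(C_0K)$ has $L\le1$ and $\Delta_f\le1$ from $x_0=0$. Its noise is linear in $(\xi^t-u_t)_t\in\mathbb R^{Kq}$ and satisfies
$$\|\nu_\xi\|_{\mathcal B}\le\frac1{2K}\max_t\|\xi^t-u_t\|.\tag{11}$$

**Lemma 6.** *Let $u$ be a unit vector and $c(y)=\langle u,\pi(y)\rangle$. If $c(y)\le1/2$ and $\beta\ge1$, then $v=\beta\nabla c(y)-y/4$ has norm at least $1/8$.*

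*Proof.* With $r=\sqrt{1+\|y\|^2}$, we have $\nabla c=u/r-cy/r^2$. Thus
$$\langle v,u\rangle=\frac{\beta(1-c^2)}r-\frac{cr}4,\qquad\langle v,y\rangle=\frac{\beta c}{r^2}-\frac{\|y\|^2}4.$$
Suppose $r\le2$. If $c\le0$, then $1-c^2\ge r^{-2}$ gives $\langle v,u\rangle\ge1/8$. If $0<c\le1/2$, then $\langle v,u\rangle\ge3/8-1/4=1/8$.

Suppose $r>2$. If $\langle v,y\rangle\le-\|y\|^2/8$, then $\|v\|\ge\|y\|/8\ge1/8$. Otherwise $\beta c>r^2\|y\|^2/8$, so $c>0$ and $\beta>3r^2/4$. In this case $\langle v,u\rangle\ge9r/16-r/8>1/8$. ∎

**Lemma 7.** *If $c_K(x)\le1/4$, then $\|\nabla\Phi(x)\|\ge1/8$.*

*Proof.* Suppose that $\|\nabla\Phi(x)\|<1/8$, and let $t=\lfloor\tau\rfloor$.

If $b_t=b_{t+1}\in\{0,1\}$, then $b\in\{0,1\}$ and $\partial_\tau b=0$. This gives $|\partial_\tau\Phi|\ge\kappa-|\partial_\tau Q|\ge1$, which is impossible. In particular, we can exclude $t<0$. Because $b_K=0$, we can also exclude $t\ge K$. So $0\le t<K$, and one of $b_t,b_{t+1}$ is positive. The corresponding gate $a$ equals $1$.

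We claim that if $\{j,j'\}=\{t,t+1\}$ and $a_{j'}=1$, then $a_j=b_j=1$. This holds by definition if $j=0$, so let $j\ge1$. At this value of $\tau$, only $c_{t-2},\dots,c_{t+3}$ enter $\Phi$. The block $y=y_{j\bmod4}$ therefore enters only through $c_j$ and the quadratic term, and
$$-\nabla_y\Phi=\beta\nabla_yc_j-y/4,\qquad\beta=2\kappa\tau\frac{\partial b}{\partial c_j}+\frac{\partial Q}{\partial c_j}.$$
Every contribution to $\beta$ is nonnegative, because $\tau\ge0$, $1+c_i>0$ for all $i$, and the gates are monotone. One contribution is $\chi(\tau-j)a_{j'}=1$. Lemma 6 now forces $c_j>1/2$, which proves the claim.

Applying the claim twice gives $b_t=b_{t+1}=1$, a case that we have excluded. ∎

### D.2 Hiding the keys

Set
$$q=\lceil128\ln(4T^2)\rceil,\qquad K=\big\lceil(256\,q^{2\alpha}T)^{1/(3-2\alpha)}\big\rceil,\qquad\delta=\frac{(Kq)^\alpha}K,\qquad n=\Big\lfloor\frac1{64\delta^2}\Big\rfloor.$$
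For large $T$ we have $64q\le K\le T$. Then $\delta^2\le q/K\le1/64$, and $Kn\ge K/(128\delta^2)\ge T+1$.

Given the keys, let the $Kq$ coordinates of $\xi$ be independent, with values $\pm1/(\delta\sqrt q)$. Each has the sign of the corresponding key coordinate with probability $(1+\delta)/2$. Then $\mathbb E\xi^t=u_t$ and $\|\xi^t-u_t\|\le2/\delta$.

By (11), $\|\nu_\xi\|_{\mathcal B}\le(Kq)^{-\alpha}$. This verifies Assumption 2 for $k\le Kq$, with the zero approximation. For $k>Kq$, the noise is represented exactly.

Draw the keys independently and uniformly, and count the output as call $T+1$. Divide the calls into consecutive phases of length $n$. There are at most $K$ phases. Consider a simulated run in which phase $p$ is answered using $\Phi^{[p]}$, obtained from $\Phi$ by setting $a_t=b_t=0$ for all $t\ge p$. This function has two properties:

- $\Phi^{[p]}(\cdot;\xi)$ depends only on $u_1,\dots,u_{p-1}$ and $\xi^1,\dots,\xi^p$.
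- It has the same value and gradient as $\Phi(\cdot;\xi)$ at each $x$ with $c_t(x)\le1/4$ for all $t\ge p$.

Fix $t$, and fix a point $x$ of the simulated run in a phase $p\le t$. Before phase $t$, neither $u_t$ nor any block $\xi^t$ is consulted. During phase $t$, the block $\xi^t$ is consulted for at most $n$ samples. Given $u_t$, these blocks are i.i.d. and independent of all the other blocks. We may therefore generate them in order of first use from a list $X_1,\dots,X_n$. Thus $x$ is a function of this list and of randomness independent of $(u_t,X_1,\dots,X_n)$.

Let $\mathbb P_0$ be the law under which the list has uniform signs, independent of $u_t$. Hoeffding's inequality gives $\mathbb P_0(c_t(x)>1/4)\le e^{-q/32}$. The likelihood ratio of the true law has second moment $(1+\delta^2)^{qn}\le e^{q/64}$ under $\mathbb P_0$. By the Cauchy–Schwarz inequality,
$$\mathbb P(c_t(x)>1/4)\le e^{-q/128}.$$

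There are at most $K(T+1)\le2T^2$ such pairs $(t,x)$. So with probability at least $1/2$, none of these events occurs. In that case the real and simulated runs coincide, by induction on the calls, and $c_K(\hat x)\le1/4$. Lemma 7 gives
$$\mathbb E\|\nabla f(\hat x)\|\ge\frac1{16C_0K}\ge c\,(T\log T)^{-1/(3-2\alpha)}.$$
The same bound holds for some fixed choice of keys. The dimension is $4q+1$. ∎

## Appendix E. Proof of Theorem 5

Use the same function, the same $q$ and random keys, now with $K=\lceil(4T)^{1/3}\rceil$. Let $\xi^t=K^2Z\,u_t$ for all $t$, where $Z$ is a single Bernoulli variable with mean $K^{-2}$.

By linearity and (11), $\nu_\xi=(K^2Z-1)\psi$ for a fixed map $\psi$ with $\|\psi\|_{\mathcal B}\le1/(2K)$. Thus $\mathbb E\|\nu_\xi\|_{\mathcal B}^2\le1/4$, and the remainder vanishes for $k\ge2$. So Assumption 2 holds with $\sigma=1$ for every $\alpha$.

Define the phase of a round, or of the output, to be one plus the number of earlier rounds with $Z=1$. Simulate phase $p$ using $\Phi^{[p]}$. A round in phase $p$ depends on $u_p$ only if its $Z$ equals $1$, and such a round ends the phase. Hence, given all the Bernoulli variables, the points chosen in phase $p$ are independent of $u_p,\dots,u_K$.

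By Hoeffding's inequality and the same union bound as before, with probability at least $1/2$ every point in every phase $p$ satisfies $c_t\le1/4$ for all $t\ge p$. The real and simulated runs then coincide.

There are at most $T$ rounds. By Markov's inequality, the probability that at least $K$ of them have $Z=1$ is at most $T/K^3\le1/4$. So with probability at least $1/4$, the runs coincide and the output lies in a phase $p\le K$, which gives $c_K(\hat x)\le1/4$. Lemma 7 yields
$$\mathbb E\|\nabla f(\hat x)\|\ge\frac1{32C_0K}\ge cT^{-1/3},$$
and again the keys can be fixed. ∎
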